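\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Lm}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}

\title{Center Placement for Constrained Stabilization on the $n$-sphere with Convex Obstacles}
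\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the planner of Sawant and Tayebi on the $n$-sphere. It attracts the state to a target and, in a layer around each obstacle, repels it from a chosen interior point, the center. Its known guarantees need a separation assumption that excludes cyclically overlapping obstacles. We ask whether the choice of centers can replace this assumption for disjoint convex obstacles with $\mathcal C^2$ boundaries that avoid the target and its antipode. On the $2$-sphere it always can: a greedy placement and any sufficiently thin layer give safety and almost global asymptotic stability, with no recurrence other than equilibria. Another placement gives the same guarantees in every dimension if the obstacles lie strictly on one side of a great sphere through the target. In contrast, for every $n\ge3$ we construct $n2^{n-1}$ convex obstacles that force a periodic orbit for all centers, all gains and all layer widths below a fixed bound. This orbit is not claimed to be attracting. The stabilization results and the periodic orbit carry over to the second-order system with dynamic damping.
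\end{abstract}

\section{Introduction}

Pointing a rigid body while avoiding forbidden directions is a constrained stabilization problem on the $2$-sphere. With unit quaternions, full attitude control leads to a problem of the same kind on the $3$-sphere.

In \cite{lee}, conic constraints are handled with barrier potentials, and in \cite{berkane} with a stereographic projection. In \cite{kin}, a closed-form planner is proposed for star-shaped obstacles. It blends attraction to the target with repulsion from one interior point of the nearby obstacle, which we call its \emph{center}. In \cite{dyn}, this planner is extended to second-order dynamics. Geodesically convex constraints on the $2$-sphere are also the subject of \cite{cdc}, which we have not been able to consult. In Euclidean space, an interior reference point is used for modulation in \cite{huber}. In \cite{kumar}, ellipsoids repel from their geometric centers, and the risk of cycling around a group of obstacles is discussed. Navigation functions \cite{rimon} treat disjoint star-shaped obstacles by a change of coordinates, so our question concerns this planner and not the existence of some feedback.

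Although the planner of \cite{kin,dyn} is defined for any disjoint star-shaped obstacles, its analysis assumes that they are well separated as seen from the target. The assumption serves to exclude closed trajectories, and its relaxation is listed as future work in \cite{dyn}. The centers play no part in it. Yet every interior point of a convex obstacle is an allowed center, and the center decides on which side the obstacle is passed. To our knowledge, it has not been asked whether this freedom alone can remove closed trajectories.

In this work, we answer this question for disjoint convex obstacles with $\mathcal C^2$ boundaries that avoid the target and its antipode.
\begin{enumerate}
\item On $\mathbb S^2$, every arrangement has centers for which, with thin layers, the planner has all the properties required in \cite{dyn} (Theorem~\ref{th:two}). No separation, curvature or general position condition is needed.
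\item The same is true on $\mathbb S^n$ if the obstacles lie strictly on one side of a great sphere through the target (Theorem~\ref{th:side}).
\item For every $n\ge3$, there is an arrangement that forces a periodic orbit for every choice of centers and gains, and every layer width below a fixed bound (Theorem~\ref{th:cycle}).
\end{enumerate}

The ordering used on $\mathbb S^2$ is a radial relative of the translation ordering of Guibas and Yao \cite{guibas}. The construction for $n\ge3$ was suggested by polyhedra in which every vertex is hidden from some interior point \cite[Ch.~10]{orourke}. Its fixed point argument is in the spirit of covering relations \cite{zg}.

\section{Notations and preliminaries}\label{sec:not}

Let $\mathbb S^n\subset\mathbb R^{n+1}$ be the unit sphere, $n\ge2$, and let $\bP(\x)=\mathbf I-\x\x^\top$. The interior of a set $\mathcal A$ is $\mathcal A^\circ$. Distances on $\mathbb S^n$ are geodesic. The target is $\x_d\in\mathbb S^n$.

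\noindent{\bf Meridians:} Each $\x\ne\pm\x_d$ can be written uniquely as
\[
\x=\cos r\,\x_d+\sin r\,\bt,\qquad r\in(0,\pi),
\]
where $\bt$ is a unit vector orthogonal to $\x_d$, called the \emph{bearing} of $\x$. The points with bearing $\bt$ form the \emph{meridian} $\Lm_{\bt}$. On a meridian, \emph{below} means smaller $r$ and \emph{above} means larger $r$.

\noindent{\bf Convex obstacles:} A convex obstacle is a compact subset $\U_i$ of an open hemisphere that has nonempty interior, has a $\mathcal C^2$ boundary, and generates a convex cone. Suppose that $\pm\x_d\notin\U_i$. The set $\I_i$ of its bearings is its \emph{shadow}. The shadow contains no antipodal pair, since a positive combination of the two corresponding points would place $\x_d$ or $-\x_d$ in $\U_i$. For $\bt\in\I_i$, the set $\Lm_{\bt}\cap\U_i$ is an interval $\underline r_i(\bt)\le r\le\overline r_i(\bt)$. Both bounds are continuous on $\I_i^\circ$, because their cotangents are restrictions of a concave and a convex function on the projected cone.

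\noindent{\bf Chain recurrence:} A point is chain recurrent if, for all $\varepsilon,T>0$, it can be joined to itself by finitely many trajectory pieces of duration at least $T$, with jumps smaller than $\varepsilon$. We use the following fact \cite[Ch.~II]{conley}. Let a flow on a compact metric space have equilibria $\mathbf e_1,\dots,\mathbf e_N$. If every other trajectory tends to some $\mathbf e_j$ as $t\to-\infty$ and to some $\mathbf e_k$ with $k<j$ as $t\to\infty$, then only these equilibria are chain recurrent.

\noindent{\bf Poincar\'e--Miranda theorem \cite{kulpa}:} A continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if, for each $l$, its $l$-th component is negative on one face normal to the $l$-th axis and positive on the opposite face.

\section{Problem statement}

Let $\U=\bigcup_{i=1}^m\U_i$ and $\M=\mathbb S^n\setminus\U$.

\begin{assumption}\label{as}
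The sets $\U_1,\dots,\U_m$ are pairwise disjoint convex obstacles, and $\pm\x_d\notin\U$.
\end{assumption}

Let $d_i$ and $d_\U$ be the distances to $\U_i$ and $\U$, and let $\D_i=\{d_i\le\epsilon\}$. The layer width $\epsilon>0$ is \emph{admissible} if the sets $\D_i$ are disjoint and avoid $\pm\x_d$, and $d_i$ is $\mathcal C^1$ on $\D_i\setminus\U_i^\circ$ up to the boundary. All small widths are admissible, and we consider no others.

Fix a real analytic profile $\alpha:[0,1]\to[0,1]$ with $\alpha(0)=0$, $\alpha(1)=1$, $\alpha'>0$ on $(0,1)$ and $\alpha'=\alpha''=0$ at both ends, such as $6s^5-15s^4+10s^3$. Extend it by $1$ to $[1,\infty)$. Given gains $k_1,\kappa>0$ and centers $\g_i\in\U_i^\circ$, define
\begin{equation}\label{eq:single}
\begin{gathered}
\bn_i(\x)=\bP(\x)\big(a_i(\x)\x_d-b_i(\x)\g_i\big),\\
a_i=k_1\alpha(d_i/\epsilon),\qquad b_i=(k_1-a_i)/\kappa .
\end{gathered}
\end{equation}
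The planner of \cite[Section V]{dyn} is
\begin{equation}\label{eq:planner}
\dot\x=\bn_d(\x)=\begin{cases}\bn_i(\x),&\x\in\D_i,\\ k_1\bP(\x)\x_d,&\x\notin\bigcup_i\D_i.\end{cases}
\end{equation}
These formulas define $\mathcal C^1$ fields on all of $\mathbb S^n$, including the obstacles. Outside the sets $\D_i$, the state descends its meridian.

The second-order design of \cite{dyn} requires the following properties on $\M$.
\begin{enumerate}
\item[V1] There exist $\mu,\delta_d>0$ such that $\nabla d_\U^\top\bn_d\ge\mu$ wherever $0<d_\U\le\delta_d$.
\item[V2] The chain recurrent set consists of finitely many equilibria.
\item[V3] The field $\bn_d$ is $\mathcal C^1$.
\item[V4] The linearization on the tangent space is Hurwitz at $\x_d$, and has an eigenvalue with positive real part at every other equilibrium.
\item[V5] The field $\bn_d$ is bounded.
\end{enumerate}
They imply that $\M$ is forward invariant and that $\x_d$ is almost globally asymptotically stable on $\M$ \cite[Remark 1]{dyn}. That is, $\x_d$ is stable and attracts all initial conditions outside a null set.

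In \cite{dyn}, these properties are obtained under a separation condition \cite[Assumption 2]{dyn}. It implies that an obstacle lying below another on some meridian is strictly closer to the target. In particular, obstacles cannot overlap cyclically. We impose no such condition.

\begin{definition}
A placement $(\g_1,\dots,\g_m)$ is \emph{good} if there exists $\bar\epsilon>0$ such that V1--V5 hold for all $\epsilon\in(0,\bar\epsilon]$ and all $k_1,\kappa>0$.
\end{definition}

The problem is to decide whether Assumption~\ref{as} guarantees a good placement. It is in force throughout.

\section{Generic properties of the planner}

Let $r_i$ and $\bt_i$ be the coordinates of $\g_i$. Let $\psi\in[0,\pi]$ be the angle between the bearing of $\x$ and $\bt_i$. The first lemma describes the field of a single obstacle, for any admissible width.

\begin{lemma}\label{le:basic}
The trajectories of $\dot\x=\bn_i(\x)$ have the following properties.
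\begin{enumerate}
\item For $s\le t$, there exist $\lambda>0$ and $A,B\ge0$ such that
\begin{equation}\label{eq:lift}
\lambda\x(t)=\x(s)+A\x_d-B\g_i .
\end{equation}
\item The field points strictly out of $\U_i$ on $\partial\U_i$. Hence $\U_i$ is backward invariant and its complement is forward invariant.
\item The bearing stays on a half great circle from $\bt_i$ to $-\bt_i$, and
\begin{equation}\label{eq:psi}
\dot\psi=b_i\,\frac{\sin r_i}{\sin r}\,\sin\psi\ge0 .
\end{equation}
\item Suppose that $\psi(0)<\pi$. As $t\to-\infty$, either $\x(t)\to-\x_d$ or $\psi(t)\to0$. The backward limit of the bearing depends continuously on $\x(0)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:basic}.\end{proof}

\begin{lemma}\label{le:eq}
Fix the centers. For all sufficiently small $\epsilon$ and all gains, $\bn_i$ has exactly four equilibria, all hyperbolic. They are the sink $\x_d$, the sources $-\x_d$ and $\g_i$, and a saddle $\s_i\in\D_i$ located above $\U_i$ on $\Lm_{\bt_i}$. Every trajectory of $\bn_i$ converges to an equilibrium in each time direction. A nonconstant trajectory that converges forward to $\s_i$ lies in $\Lm_{\bt_i}$ and comes from a source.
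\end{lemma}
\begin{proof}See Appendix~\ref{ap:eq}.\end{proof}

Any further recurrence must therefore involve several obstacles.

\begin{definition}
A \emph{transfer} from $i$ to $j\ne i$ is a piece of a trajectory of \eqref{eq:planner} that starts in $\D_i$, ends in $\D_j$, and meets no $\D_k$ in between.
\end{definition}

Let $\Delta>0$ be a lower bound on the distances between obstacles. If $\epsilon\le\Delta/4$, each transfer is a descending meridian arc of length at least $\Delta/2$. Between a transfer into $\D_j$ and the next transfer, the state follows $\bn_j$.

\begin{lemma}\label{le:red}
Let $\epsilon$ be as in Lemma~\ref{le:eq}. Suppose that every trajectory of \eqref{eq:planner}, taken over $t\in\mathbb R$, has finitely many transfers. Suppose also that the saddles can be assigned real values that strictly decrease along every nonconstant trajectory from a saddle to a saddle. Then V1--V5 hold.
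\end{lemma}
\begin{proof}See Appendix~\ref{ap:red}.\end{proof}

\section{Explicit placement of the centers}

\subsection{Arbitrary arrangements on the $2$-sphere}

For $n=2$, each shadow is an arc of length less than $\pi$. Let $\Theta$ be the finite set of endpoints of all shadows. The next lemma says that the edge of some obstacle is always visible from the target.

\begin{lemma}\label{le:peel}
Let $n=2$. Every nonempty subfamily of the obstacles has a member $\U_i$, and an endpoint $\vartheta$ of $\I_i$, such that no member of the subfamily lies below $\U_i$ on $\Lm_\vartheta$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:peel}.\end{proof}

The centers are placed in two steps.
\begin{enumerate}
\item[P1] Apply Lemma~\ref{le:peel} to all obstacles, and call the resulting obstacle and endpoint $\U_1$ and $\vartheta_1$. Remove $\U_1$ and repeat. Every obstacle below $\U_i$ on $\Lm_{\vartheta_i}$ then has index less than $i$.
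\item[P2] Let $\vartheta_i'$ be the other endpoint of $\I_i$. Choose $\g_i\in\U_i^\circ$ so that the closed subarc of $\I_i$ from $\bt_i$ to $\vartheta_i'$ contains no point of $\Theta$ except $\vartheta_i'$.
\end{enumerate}
Step P2 is possible because interior points are dense in $\U_i$. Since the state is pushed away from the center, this choice steers it toward the edge $\vartheta_i$.

\begin{theorem}\label{th:two}
Let $n=2$ and let Assumption~\ref{as} hold. Every placement obtained from P1 and P2 is good. Moreover, for sufficiently small $\epsilon$ and all gains, each trajectory has at most $m^2$ transfers, and no nonconstant trajectory runs from a saddle to a saddle.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:two}.\end{proof}

\subsection{One-sided arrangements on the $n$-sphere}

Suppose that a unit vector $\bl\perp\x_d$ satisfies $\bl^\top\x>0$ on $\U$. On this hemisphere, define the height
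\begin{equation}\label{eq:H}
H(\x)=-\frac{\x_d^\top\x}{\bl^\top\x}=-\frac{\cot r}{\bl^\top\bt}.
\end{equation}
Let $\mathbf h_i$ be a maximizer of $H$ on $\U_i$.

\begin{theorem}\label{th:side}
Let $n\ge2$, let Assumption~\ref{as} hold, and let $\bl$ be as above. The geodesic from $\mathbf h_i$ to $\x_d$ meets $\U_i^\circ$. Every placement with each $\g_i\in\U_i^\circ$ on this geodesic is good.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:side}.\end{proof}

\begin{remark}
Both placements remain good if one more convex obstacle $\U_0$, disjoint from the others, contains $-\x_d$ in its interior. Take $\g_0=-\x_d$. Adding $\U_0$ then multiplies $\bn_d$ by a positive function, so the orbits and the ordering of the equilibria are unchanged. Property V1 near $\U_0$ follows as in Lemma~\ref{le:basic}.
\end{remark}

\section{Unavoidable closed trajectories}\label{sec:cycle}

Let $n\ge3$, and identify $\x_d^\perp$ with $\mathbb R^n$. We use the gnomonic chart $\p\mapsto(\x_d+\p)/\|\x_d+\p\|$. It sends the origin to the target, rays from the origin into meridians, and ellipsoids to convex obstacles. Coordinate indices are taken modulo $n$.

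A \emph{rod of type $k$} is a segment
\[
\big\{\p:\ |p_k|\le2,\ \ p_{k-j}=c_{k-j}\ \text{ for } 1\le j\le n-1\big\},
\]
where $c_{k-j}\in\{-2^{-j},2^{-j}\}$. There are $n2^{n-1}$ rods. The two points of a rod with $p_k=\pm1$ are its \emph{marked points}. The rods have three properties.
\begin{enumerate}
\item[R1] They are pairwise disjoint. Rods of the same type differ in a sign. Rods of types $k\ne l$ have different values of $|p_i|$ at any index $i\notin\{k,l\}$, and such an index exists because $n\ge3$.
\item[R2] If $\q$ is a marked point on a rod of type $k$, then $|q_{k-j}|=2^{-j}$ for $0\le j\le n-1$. Hence $\q/2$ lies on a rod of type $k+1$, called the \emph{successor} of $\q$. It lies between the two marked points of that rod, since $|q_{k+1}/2|=2^{-n}$.
\item[R3] For $1/2<\rho<1$, the point $\rho\q$ lies on no rod, since none of its coordinates has a power of two as its absolute value.
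\end{enumerate}
Given $w>0$, set $w_j=w^{\min\{j,n-2\}}$. Thicken each rod of type $k$ to the ellipsoid
\begin{equation}\label{eq:ell}
\frac{p_k^2}{4}+\sum_{j=1}^{n-1}\frac{(p_{k-j}-c_{k-j})^2}{w_j^2}\le1 .
\end{equation}

\begin{theorem}\label{th:cycle}
Let $n\ge3$. For every sufficiently small $w$, the $n2^{n-1}$ obstacles \eqref{eq:ell} satisfy Assumption~\ref{as}, and there exists $\epsilon_0>0$ with the following property. For all centers $\g_i\in\U_i^\circ$, all $k_1,\kappa>0$ and all $\epsilon\in(0,\epsilon_0]$, the planner \eqref{eq:planner} has a nonconstant periodic orbit in $\M$. In particular, V2 fails.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:cycle}.\end{proof}

Theorems~\ref{th:two} and \ref{th:cycle} solve the problem: for $n\ge2$, every arrangement satisfying Assumption~\ref{as} has a good placement if and only if $n=2$.

\begin{remark}
Thick layers offer no general remedy. Add two small disjoint caps in the hemisphere opposite the target, avoiding $-\x_d$ and at distance less than $2\epsilon_0$ from each other. Every admissible width is then below $\epsilon_0$. If $\epsilon_0$ is small, the layers of the caps miss the periodic orbit. For this arrangement, no admissible choice of parameters avoids closed trajectories.
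\end{remark}

\section{Application to constrained attitude stabilization}

The model used in \cite{dyn} for reduced attitude ($n=2$) and full attitude ($n=3$), in closed loop, is
\begin{equation}\label{eq:second}
\begin{aligned}
\dot\x&=\bP(\x)\bv,\\
\dot\bv&=-k_d\beta(d_\U(\x))\big(\bv-\bn_d(\x)\big)+\mathbf J_d(\x)\bP(\x)\bv .
\end{aligned}
\end{equation}
Here $k_d>0$ and $\mathbf J_d=\partial\bn_d/\partial\x$. The function $\beta$ is the positive damping gain of \cite[Section IV]{dyn}, equal to $1/d_\U$ near the obstacles.

Suppose that the boundaries are $\mathcal C^2$, that $\M$ is connected, and that V1--V5 hold. Then \cite[Theorem 1]{dyn} states that $\M\times\mathbb R^{n+1}$ is forward invariant for \eqref{eq:second}, and that $(\x_d,\mathbf 0)$ is almost globally asymptotically stable on it.

\begin{proposition}
The following statements hold for all $k_1,\kappa,k_d>0$.
\begin{enumerate}
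\item In the setting of Theorem~\ref{th:two} or \ref{th:side}, with $\epsilon$ sufficiently small, $\M\times\mathbb R^{n+1}$ is forward invariant for \eqref{eq:second} and $(\x_d,\mathbf 0)$ is almost globally asymptotically stable on it.
\item In the setting of Theorem~\ref{th:cycle}, system \eqref{eq:second} has a nonconstant periodic orbit for every placement.
\end{enumerate}
\end{proposition}
\begin{proof}
The set $\M$ is the complement of finitely many disjoint smooth closed balls, so it is connected. The first claim follows from the quoted theorem. For the second, $\mathbf z=\bv-\bn_d(\x)$ satisfies $\dot{\mathbf z}=-k_d\beta\mathbf z$. Thus $\{\mathbf z=\mathbf 0\}$ is invariant and carries the dynamics \eqref{eq:planner}.
\end{proof}

\section{Examples}

\subsection{A cyclic arrangement on the $2$-sphere}
In the gnomonic chart, take a thin ellipse with major axis $\{(t,1):-\frac12\le t\le3\}$, together with its rotations by multiples of $\pi/2$. The far end of each ellipse lies above the next one; for instance, $(3,1)$ lies above $(1,\frac13)$. The overlap is cyclic, so \cite[Assumption 2]{dyn} fails. The four near ends are visible from the target and can serve as the $\vartheta_i$ in P1. The center $(\frac52,1)$ and its rotations satisfy P2, so they form a good placement.

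\subsection{Twelve obstacles on the $3$-sphere}
For $n=3$, the rods are $\{(t,\pm\frac14,\pm\frac12):|t|\le2\}$ and their cyclic permutations. For example, the marked point $(1,\frac14,\frac12)$ lies above the point $(\frac12,\frac18,\frac14)$ of its successor. Twelve thin ellipsoids of revolution around these rods force a periodic orbit for every placement, once $\epsilon\le\epsilon_0$.

\section{Conclusion}

For convex obstacles and thin layers, the choice of centers replaces the separation assumption on the $2$-sphere, and for one-sided arrangements in any dimension. For general arrangements it cannot do so in any dimension $n\ge3$.

The placements use the geometry of the obstacles in advance, and the bound $\bar\epsilon$ comes from compactness and is not explicit. The orbit in Theorem~\ref{th:cycle} defeats Property V2, on which the second-order analysis of \cite{dyn} rests, but we do not show that it attracts a set of positive measure. It remains open whether, for $n\ge3$, some placement always gives almost global convergence despite such orbits.

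\appendix

\subsection{Proof of Lemma~\ref{le:basic}}\label{ap:basic}

Write $\mathbf f=a_i\x_d-b_i\g_i$, so that $\dot\x=\mathbf f-(\x^\top\mathbf f)\x$.

\subsubsection{Proof of Claim 1}
With $\lambda(t)=\exp\int_s^t\x^\top\mathbf f$, one has $\frac{d}{dt}(\lambda\x)=\lambda\mathbf f$. Integration gives \eqref{eq:lift}.

\subsubsection{Proof of Claim 2}
Let $\mathbf n$ be the outward unit normal at $\x\in\partial\U_i$. The hyperplane $\mathbf n^\perp$ supports the cone over $\U_i$, and $\g_i$ is interior, so $\mathbf n^\top\g_i<0$. Since $a_i(\x)=0$,
\[
\mathbf n^\top\bn_i(\x)=-(k_1/\kappa)\,\mathbf n^\top\g_i>0 .
\]

\subsubsection{Proof of Claim 3}
The vector $\y=\bP(\x_d)\x=\sin r\,\bt$ satisfies $\dot\y=-b_i\sin r_i\,\bt_i-(\x^\top\mathbf f)\y$. Therefore
\[
\dot\bt=-b_i\frac{\sin r_i}{\sin r}\bP(\bt)\bt_i ,
\]
which gives the claim.

\subsubsection{Proof of Claim 4}
By \eqref{eq:psi}, $\psi$ has a backward limit $\psi_-<\pi$. Suppose that $\x(t)$ does not tend to the source $-\x_d$. Its backward limit set is then a nonempty compact invariant set that avoids $\pm\x_d$, and $\psi=\psi_-$ on it. If $\psi_->0$, then \eqref{eq:psi} forces $b_i=0$ on this set. Hence $\dot r=-k_1\sin r<0$ there, which is impossible on a compact invariant set. Thus $\psi_-=0$.

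The points that come from $-\x_d$ form an open set. On it the limiting bearing is continuous, since the bearing is constant along trajectories near $-\x_d$. At every other point $\psi_-=0$. Continuity there follows because $\psi_-=\inf_{t\le0}\psi(t)$ is nonnegative and upper semicontinuous in $\x(0)$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{le:eq}}\label{ap:eq}

The closure of $\Lm_{-\bt_i}$ misses $\U_i$, so it misses $\D_i$ for small $\epsilon$. Where $b_i=0$, the only equilibria are $\pm\x_d$, which are a hyperbolic sink and source. In $\U_i$ the field is $-(k_1/\kappa)\bP(\x)\g_i$, whose only zero there is the hyperbolic source $\g_i$. By \eqref{eq:psi}, any other equilibrium lies on the invariant meridian $\Lm_{\bt_i}$, where
\[
\dot r=-a_i\sin r+b_i\sin(r-r_i).
\]
This is negative for $r<r_i$, so only the part above $\U_i$ matters.

At $\bar r=\overline r_i(\bt_i)$, the upward direction is a positive multiple of $-\bP(\x)\g_i$. By Claim 2 of Lemma~\ref{le:basic}, there exist $c,\rho>0$ such that $\partial_rd_i\ge c$ on $(\bar r,\bar r+\rho]\subset(r_i,\pi)$. Also, $d_i$ has a positive lower bound on $[\bar r+\rho,\pi]$. For small $\epsilon$, the points above $\U_i$ with $0<d_i<\epsilon$ thus form a subinterval of $(\bar r,\bar r+\rho)$. On it,
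\[
\dot r=b_i\sin(r-r_i)(1-e^{F}),\qquad F=\log\frac{a_i\sin r}{b_i\sin(r-r_i)} .
\]

By analyticity, $\alpha'/(\alpha(1-\alpha))$ tends to $+\infty$ at both ends of $(0,1)$, so it has a lower bound $c_\alpha>0$. Hence $F'\ge c\,c_\alpha/\epsilon-C$, with $C$ independent of $\epsilon$ and of the gains. For small $\epsilon$, one has $F'>0$, and $F$ runs from $-\infty$ to $+\infty$. There is therefore one equilibrium $\s_i$ in this interval, and its eigenvalue along the meridian is negative. By \eqref{eq:psi}, the other $n-1$ eigenvalues equal $b_i\sin r_i/\sin r>0$.

The flow on $\Lm_{\bt_i}$ is one-dimensional. Each of its nonconstant trajectories comes from a source and converges to $\x_d$ or $\s_i$. The trajectory on $\Lm_{-\bt_i}$ runs from $-\x_d$ to $\x_d$.

Now let $0<\psi(0)<\pi$. If the trajectory does not tend to $\x_d$, its forward limit set avoids $\pm\x_d$, and $\psi$ is a positive constant on it. Then $b_i=0$ on this set, by \eqref{eq:psi} if $\psi<\pi$ and by the choice of $\epsilon$ if $\psi=\pi$. As before, this is impossible.

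By Claim 4 of Lemma~\ref{le:basic}, the backward limit set is $\{-\x_d\}$ or a compact invariant subset of $\Lm_{\bt_i}$. In the latter case, it equals $\{\s_i\}$ or contains a source. A backward limit set that contains a source equals that source. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{le:red}}\label{ap:red}

Properties V3 and V5 hold by construction. Property V1 follows from Claim 2 of Lemma~\ref{le:basic} and the compactness of $\partial\U$. Property V4 follows from Lemma~\ref{le:eq}.

Before its first transfer and after its last, a trajectory follows the field of a single obstacle. The same is true throughout if it has no transfer. By Lemma~\ref{le:eq}, it converges to an equilibrium in each time direction. List first $\x_d$, then the saddles by increasing assigned value, and then the sources. The fact quoted in Section~\ref{sec:not} shows that only equilibria are chain recurrent on $\mathbb S^n$. The same then holds on $\M$, which is V2. \hfill$\blacksquare$

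\subsection{Proof of Lemma~\ref{le:peel}}\label{ap:peel}

Let $\mathcal W_i\subset\I_i$ be the set of bearings on which $\U_i$ is the lowest member of the subfamily. Suppose that $\mathcal W_i\subset\I_i^\circ$ for every member.

For $\bt\in\mathcal W_i$, the closed meridian arc from $\x_d$ up to $\underline r_i(\bt)$ has positive distance from the other members. Since $\underline r_i$ is continuous at $\bt$, the set $\mathcal W_i$ is open. The sets $\mathcal W_i$ are disjoint, and their union is the union of the shadows, which is closed and nonempty. Each $\mathcal W_i$ is therefore also closed, and one of them is the whole circle. This is impossible, since a shadow has length less than $\pi$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:two}}\label{ap:two}

\noindent{\bf Part 1: Choice of parameters.} For $\vartheta\in\Theta$, let $\J_\vartheta$ be the closed arc of bearings within $\eta$ of $\vartheta$. For all sufficiently small $\eta$ and $\epsilon$, the following hold.
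\begin{enumerate}
\item[(a)] The arcs $\J_\vartheta$ are disjoint and contain no $\bt_i$, and each shadow has length less than $\pi-2\eta$.
\item[(b)] If a transfer from $i$ to $j$ has its bearing in $\J_\vartheta$, then $\Lm_\vartheta$ meets both obstacles, and $\U_j$ lies below $\U_i$ on it.
\end{enumerate}
To see (b), suppose it fails for fixed $i,j,\vartheta$ along a sequence with $\eta,\epsilon\to0$. Along a subsequence, the two ends of the transfers converge to points of $\U_i\cap\Lm_\vartheta$ and $\U_j\cap\Lm_\vartheta$, the second not above the first. These two intervals are disjoint, so $\U_j$ lies below $\U_i$, a contradiction.

Fix such an $\eta$. Let $\I_i'$ be the closure of $\I_i\setminus(\J_{\vartheta_i}\cup\J_{\vartheta_i'})$. It is a compact arc in $\I_i^\circ$ that contains $\bt_i$. Take $\epsilon\le\Delta/4$ small enough for Lemma~\ref{le:eq} and for the following.
\begin{enumerate}
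\item[(c)] All bearings of $\D_i$ lie within $\eta$ of $\I_i$.
\item[(d)] A point of $\D_i$ with bearing in $\I_i'$ is at distance less than $\Delta/2$ from $\U_i$ along its own meridian.
\end{enumerate}
Statement (d) follows from compactness and the continuity of $\underline r_i$ and $\overline r_i$ on $\I_i'$. None of these choices depends on the gains.

\noindent{\bf Part 2: Obstacles are left at their edges.} Suppose that a trajectory follows $\bn_i$ on $[s,t]$, and that a transfer out of $\D_i$ starts at time $t$. Suppose also that either a transfer into $\D_i$ ends at time $s$, or $\x(s)$ is above $\U_i$. We claim that
\begin{equation}\label{eq:exit}
\bt(t)\in\J_{\vartheta_i}\cup\J_{\vartheta_i'} .
\end{equation}

Otherwise $\bt(t)\in\I_i'$, by (c). By Claim 3 of Lemma~\ref{le:basic}, the bearing lies between $\bt_i$ and $\bt(t)$ throughout $[s,t]$, hence in $\I_i'$. The trajectory does not meet $\U_i$ on $[s,t]$, so it is always above $\U_i$ or always below it.

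If it is above, the transfer that starts at time $t$ descends by at least $\Delta/2$. By (d), it meets $\U_i$. If it is below, a transfer ends at time $s$, and this transfer meets $\U_i$ for the same reason. Both cases contradict the definition of a transfer, which proves \eqref{eq:exit}.

\noindent{\bf Part 3: Counting transfers.} By Part 2, every transfer that is preceded by another has its bearing in some $\J_\vartheta$. Call $\vartheta$ its \emph{label}. Such a transfer out of $\D_j$ has label $\vartheta_j$ or $\vartheta_j'$. In the first case, call it \emph{regular}.

Suppose that a labeled transfer into $\D_j$ is followed by a transfer with label $\vartheta_j'$. The incoming bearing lies between $\bt_j$ and the outgoing bearing. By P2 and (a), this arc meets no $\J_\vartheta$ other than $\J_{\vartheta_j'}$. The incoming label is therefore also $\vartheta_j'$. Thus the label can change only at a regular transfer.

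By (b), consecutive transfers with the same label $\vartheta$ visit successively lower obstacles on $\Lm_\vartheta$. There are at most $m-1$ of them in a row. Moreover, let a regular transfer leave $\D_j$, and let the next regular transfer leave $\D_k$. All transfers in between have label $\vartheta_j$, so $\U_k$ lies below $\U_j$ on $\Lm_{\vartheta_j}$. By P1, $k<j$.

A trajectory thus has at most $m$ regular transfers. Counting a possible first transfer, it has at most $(m+1)(m-1)+1=m^2$ transfers in total.

\noindent{\bf Part 4: No saddle connections.} Suppose that a nonconstant trajectory runs from $\s_i$ to $\s_j$. By Lemma~\ref{le:eq}, it has at least one transfer. At early times it is above $\U_i$, so Part 2 also applies to its first transfer. Its last transfer therefore has a label, and by (a) it enters $\D_j$ with a bearing different from $\bt_j$. By Lemma~\ref{le:eq}, the trajectory cannot converge to $\s_j$, a contradiction.

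Lemma~\ref{le:red} now completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:side}}\label{ap:side}

Use the affine chart $\hat\x=\x/(\bl^\top\x)$. In it, $\U_i$ becomes a convex body $\hat\U_i$, and $H=-\x_d^\top\hat\x$ is linear. The geodesic from $\mathbf h_i$ to $\x_d$ becomes the half-line $\hat{\mathbf h}_i+\tau\x_d$, $\tau\ge0$. Since $\hat{\mathbf h}_i$ maximizes $H$ and the boundary is $\mathcal C^1$, the vector $\x_d$ is the inward normal there. The half-line therefore enters the interior. Write $\hat\g_i=\hat{\mathbf h}_i+\tau_i\x_d$, with $\tau_i>0$.

Let $\gamma$ be the Minkowski gauge of $\hat\U_i-\hat\g_i$, and let $h=H-H(\g_i)$. Then
\[
\gamma(-\x_d)=1/\tau_i,\qquad h(\x)\le\tau_i\,\gamma(\hat\x-\hat\g_i).
\]
Choose $\eta>0$ with $\eta\tau_i\le\Delta/8$ for all $i$. Take $\epsilon\le\Delta/4$ small enough for Lemma~\ref{le:eq}, and such that $\bl^\top\x>0$ and $\gamma(\hat\x-\hat\g_i)\le1+\eta$ on each $\D_i$.

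Let a trajectory of $\bn_i$ pass through $\x_0\in\D_i\setminus\U_i^\circ$ and later through $\x_1\in\D_i$. Normalizing \eqref{eq:lift} gives
\[
\hat\x_0-\hat\g_i=\lambda(\hat\x_1-\hat\g_i)-A\x_d,\qquad\lambda\in(0,1],\ A\ge0 .
\]
Applying $\gamma$ gives $1\le\lambda(1+\eta)+A/\tau_i$. Applying $H$ gives $h(\x_0)=\lambda h(\x_1)+A$. Hence
\begin{align*}
H(\x_1)-H(\x_0)&=(1-\lambda)h(\x_1)-A\\
&\le(1-\lambda)(1+\eta)\tau_i+\lambda(1+\eta)\tau_i-\tau_i\\
&=\eta\tau_i\le\Delta/8 .
\end{align*}

On the other hand, $\partial_rH\ge1$ by \eqref{eq:H}, so each transfer lowers $H$ by at least $\Delta/2$. Thus $H$ drops by at least $3\Delta/8$ from the start of one transfer to the start of the next. Since $H$ is bounded on $\bigcup_i\D_i$, every trajectory has finitely many transfers.

A nonconstant trajectory from $\s_i$ to $\s_j$ has $N\ge1$ transfers, by Lemma~\ref{le:eq}. The two estimates give
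\[
H(\s_j)\le H(\s_i)+(N+1)\Delta/8-N\Delta/2<H(\s_i).
\]
Lemma~\ref{le:red} applies with the values $H(\s_i)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:cycle}}\label{ap:cycle}

We work in the gnomonic chart. The constants in $O(\cdot)$, and the required smallness of $w$, depend only on $n$. By R1, and because the rods avoid the origin, Assumption~\ref{as} holds for small $w$.

For a rod of type $k$ and a constant $C$, define the convex tube
\[
\T(C)=\{\p:|p_k|\le2+Cw,\ |p_{k-j}-c_{k-j}|\le Cw_j\},
\]
where $j$ runs over $1,\dots,n-1$. Given $w$, choose $\epsilon_0$ so that every $\epsilon\le\epsilon_0$ is admissible and each $\D_i$ lies in the tube $\T(2)$ of its rod. Now fix any centers, any gains and any $\epsilon\le\epsilon_0$.

\noindent{\bf Part 1: Coordinates at a marked point.} Let $\q$ be a marked point on a rod of type $k$. Define
\[
\pi_\q(\p)=\frac{q_{k+2}}{p_{k+2}}\,\p,\qquad \zeta_\q(\p)=\pi_\q(\p)_{k+1}-q_{k+1}.
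\]
Both are constant on lines through the origin. The coordinates $k+1$ and $k+2$ are fixed on this rod, and their widths are $w_{n-1}=w_{n-2}=w^{n-2}$. So there is a constant $\Lambda\ge2$, depending only on $n$, such that
\begin{equation}\label{eq:own}
|\zeta_\q|<\Lambda w^{n-2}\quad\text{on the tube $\T(2)$ of this rod.}
\end{equation}

Denote by $\U',\D',\T',\g',\bn'$ the objects attached to the successor of $\q$. By R2, every $\p\in\T'(\Lambda)$ satisfies
\[
p_{k+2}=\tfrac12q_{k+2}+O(w^{n-2}),\qquad p_{k-j}=\tfrac12q_{k-j}+O(w^{j+1})
\]
for $0\le j\le n-3$. On $\T'(\Lambda)$, it follows that
\begin{align}
\pi_\q(\p)&=\big(2+O(w^{n-2})\big)\p,\label{eq:scale}\\
\pi_\q(\p)_{k-j}&=q_{k-j}+O(w^{j+1}),\quad0\le j\le n-3,\label{eq:contr}\\
\zeta_\q(\p)&=2p_{k+1}-q_{k+1}+O(w).\label{eq:zeta}
\end{align}

\noindent{\bf Part 2: A route determined by the centers.} Choose $\sigma_\q\in\{-1,1\}$ so that $\xi_\q=\sigma_\q\zeta_\q$ satisfies
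\begin{equation}\label{eq:centre}
\xi_\q(\g')\le0 .
\end{equation}
Let $\q^+$ be the marked point of the successor whose $(k+1)$-th coordinate is $\sigma_\q$. Let $\B_\q$ be the $(n-1)$-dimensional box of points $\y$ with
\begin{gather*}
y_{k+2}=q_{k+2},\qquad w^{n-3/2}\le\xi_\q(\y)\le\Lambda w^{n-2},\\
|y_{k-j}-q_{k-j}|\le w^{j+1/2}\quad(0\le j\le n-3).
\end{gather*}
It lies in the tube $\T(\Lambda)$ of the rod through $\q$.

Call the face $\xi_\q=w^{n-3/2}$ \emph{inner} and the face $\xi_\q=\Lambda w^{n-2}$ \emph{outer}. On the inner face, the left side of \eqref{eq:ell} is $\frac14+O(w^{1/2})$, so this face lies in the obstacle. By \eqref{eq:own}, the meridians through the outer face miss the set $\D_i$ of that obstacle. Finally, since $|q_{k+1}|\le\frac14$, estimate \eqref{eq:zeta} gives
\begin{equation}\label{eq:far}
\xi_\q\ge1\quad\text{on }\B_{\q^+}.
\end{equation}

\noindent{\bf Part 3: A continuous backward map.} Let $\y\in\B_{\q^+}$. By \eqref{eq:centre} and \eqref{eq:far}, the vectors $\y$ and $\g'$ are linearly independent. Consider the trajectory of $\bn'$ that passes through $\frac34\y$ at time $0$.

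By Claim 3 of Lemma~\ref{le:basic}, its bearing at each time $t\le0$ is that of a unique point $\mathbf z(t)$ of the segment $[\y,\g']\subset\T'(\Lambda)$. By Claim 4, $\mathbf z(t)$ has a backward limit $Z(\y)$ that is continuous in $\y$. Moreover, the trajectory comes from $-\x_d$ whenever $Z(\y)\ne\g'$.

On the outer face, the trajectory stays on its meridian, so $Z(\y)=\y$.

On the inner face, $Z(\y)=\g'$. Indeed, $\mathbf z(t)\in\U'$ for all $t\le0$ by convexity, and the trajectory is below $\mathbf z(0)=\y$ at time $0$. If it came from $-\x_d$, it would be above $\mathbf z(t)$ at early times. It would then equal $\mathbf z(t)$ at some time, and so meet $\U'$. This is incompatible with coming from $-\x_d$, because $\U'$ is backward invariant.

Define the continuous map $F_\q=\pi_\q\circ Z$ on $\B_{\q^+}$.

\noindent{\bf Part 4: A fixed point.} There are finitely many marked points, so the map $\q\mapsto\q^+$ has a cycle $\q_1,\dots,\q_N$. Take the index $l$ modulo $N$, and let $k_l$ be the type of the rod through $\q_l$. On the box $\prod_l\B_{\q_l}$, of dimension $N(n-1)$, consider the functions
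\begin{align*}
G_{l,j}&=\big(\y_l-F_{\q_l}(\y_{l+1})\big)_{k_l-j},\quad0\le j\le n-3,\\
G_l&=\xi_{\q_l}\big(F_{\q_l}(\y_{l+1})\big)-\xi_{\q_l}(\y_l).
\end{align*}

By \eqref{eq:contr}, on the two faces where the coordinate $k_l-j$ of $\y_l$ is extreme,
\[
G_{l,j}=\pm w^{j+1/2}+O(w^{j+1}).
\]
So $G_{l,j}$ has opposite signs on these faces. By Part 3 and \eqref{eq:centre}, $G_l<0$ when $\y_{l+1}$ is on its inner face. By Part 3 and \eqref{eq:far}, $G_l>0$ when $\y_{l+1}$ is on its outer face.

Each pair of opposite faces is thus matched with exactly one function, and the Poincar\'e--Miranda theorem gives a common zero. The coordinates $k_l+2$ of $\y_l$ and $F_{\q_l}(\y_{l+1})$ agree by definition. Hence
\begin{equation}\label{eq:fix}
\y_l=F_{\q_l}(\y_{l+1})\quad\text{for all }l .
\end{equation}

\noindent{\bf Part 5: The periodic orbit.} Fix $l$, and let primes refer to the successor of $\q_l$. Since $\xi_{\q_l}(\y_l)>0$, relations \eqref{eq:centre} and \eqref{eq:fix} give $Z(\y_{l+1})\ne\g'$. The trajectory of $\bn'$ through $\frac34\y_{l+1}$ therefore comes from $-\x_d$, and its limiting bearing is that of $\y_l$.

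By \eqref{eq:far}, the points $\y_l$ and $\y_{l+1}$ have different bearings, so this trajectory meets $\D'$ before time $0$. Until the first contact, it descends the meridian of $\y_l$. By \eqref{eq:scale}, the first contact is at $(\frac12+O(w))\y_l$. The trajectory thus passes through $\frac34\y_l$ beforehand.

The last contact before time $0$ is a point of $\T'(2)$ on the ray through $\y_{l+1}$. Comparing any coordinate that is fixed on the rod shows that this point is $(1+O(w))\y_{l+1}$. Between the first and the last contact, each excursion out of $\D'$ is a radial segment with both ends in $\T'(2)$. By convexity, it stays in $\T'(2)$.

Consequently, the arc from $\frac34\y_l$ to $\frac34\y_{l+1}$ stays within $O(w^{1/2})$ of the union of the successor rod and the segments
\[
\big[\tfrac34\q_l,\tfrac12\q_l\big]\quad\text{and}\quad\big[\q_{l+1},\tfrac34\q_{l+1}\big].
\]
By R1 and R3, this union has positive distance from every other rod. For small $w$, the arc meets no $\D_i$ other than $\D'$, so it is a trajectory of \eqref{eq:planner}.

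The $N$ arcs join into a nonconstant closed trajectory. It contains $\frac34\y_1\in\M$, and therefore lies in $\M$ by forward invariance. \hfill$\blacksquare$

\end{document}
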